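# Exact and Nearly Optimal SMC Weights for Probabilistic Program Proposals, Without Backward Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how to weight a probabilistic program proposal in sequential Monte Carlo (SMC) without a backward program. The main theorem of SMCP³ (Lew et al., 2023a) requires a hand-written program that inverts the proposal, and the variance of its weights depends on that program. We give an algorithm that needs no inverse, halts almost surely, and returns nonnegative, exactly proper weights whenever any proper weights exist. It applies to a Turing-complete language whose analytic primitives support interval arithmetic. Given a bound on the likelihood, the weights lie within any prescribed $L^a$ distance of the minimum-variance weights. They therefore match the best backward kernel up to any prescribed error, with no smoothness assumption on the proposal's marginal density. We also prove a central limit theorem and cost bounds for uniformly smooth proposals. Zero error is impossible in general, and so is polynomial time under a standard cryptographic assumption.

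## 1 INTRODUCTION

This paper removes the backward proposal and the invertibility hypothesis from the weight theorem of SMCP³. In that framework, a forward program $K$ samples auxiliary variables and transforms them into a new particle. The user must make this transformation invertible by recording extra outputs, and must write a program $L$ that assigns those outputs a density. The best $L$ is a conditional distribution of the execution of $K$ given its result. When $K$ runs an optimizer or a many-to-one simulator, even a valid $L$ may be hard to find.

Our algorithm derives the weight from the code of $K$ and the targets. It projects fresh simulations onto the set of executions that give the proposed particle. This produces a coin whose bias is exactly proportional to part of the marginal proposal density. A second test on the actual execution compensates exactly for the missing part, and a stopping rule controls the error.

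**Contributions.**

1. Exact weights under a necessary and sufficient condition, with arbitrarily small excess variance (Theorem 1), and a central limit theorem for the resulting sampler (Proposition 1).
2. An exact density coin for non-invertible programs, which may branch, recurse, change dimension, and have singular output components (Theorem 2).
3. Cost bounds for smooth proposals, and examples that limit further improvement (Propositions 2 and 3).

## 2 BACKGROUND

Let $\tilde P_1,\dots,\tilde P_T$ be targets with densities $\tilde p_t$ and masses $Z_t\in(0,\infty)$. A particle $(x,w)$ with $w\ge0$ is *properly weighted* for $\tilde P$ if $\mathbb E[w\psi(x)]=\int\psi\,d\tilde P$ for all measurable $\psi\ge0$.

A proposal $K$ draws $u\sim q_K(x\to\cdot)$ and returns $y=f(x,u)$. Fix one step and write
$$s=(x,u),\qquad \gamma(s)=\tilde p_{t-1}(x)\,q_K(x\to u),\qquad p=\tilde p_t,\qquad Q=f_\#\gamma ,$$
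where $f_\#$ denotes pushforward. For $X$ depending on $s$ and fresh randomness, let $\|X\|_a^a=\int\mathbb E[|X|^a\mid s]\,\gamma(s)\,ds$.

**Definition 1.** A random incremental weight $W\ge0$ is *proper* if, for all measurable $\psi\ge0$,
$$\int\mathbb E[W\mid s]\,\psi(f(s))\,\gamma(s)\,ds=\int\psi(y)\,p(y)\,dy.\tag{1}$$

If $(x,w)$ is properly weighted for $\tilde P_{t-1}$, then $(y,wW)$ is properly weighted for $\tilde P_t$: use the test function $x\mapsto\mathbb E[W\psi(y)\mid x]$. We do not compute $W$ when $w=0$, so $\gamma$-null sets of inputs do not matter.

Equation (1) forces the *coverage* condition $\tilde P_t\ll Q$. It also says that when $s\sim\gamma/Z_{t-1}$, the mean of $W$ given $y$ is the *ideal weight* $w^*=(d\tilde P_t/dQ)(y)$. Hence
$$\|W\|_2^2=\|w^*\|_2^2+\|W-w^*\|_2^2.\tag{2}$$

**The SMCP³ theorem.** Theorem 1 of Lew et al. (2023a) assumes an invertible extension $(x,u)\mapsto(y,u_L)$ of $f$, and a density $q_L(y\to u_L)$ supported on valid executions. It shows that $p(y)q_L(y\to u_L)/\gamma(s)$, times a change-of-variables factor, is proper. Their locally optimal $q_L$, which is generally unavailable, gives $w^*$.

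**Programs.** Both $s$ and $y$ lie in trace spaces. These are countable disjoint unions of Euclidean *pieces*, indexed by finite discrete data and carrying Lebesgue measure, with unit mass on $\mathbb R^0$. We write $n$ and $m$ for the dimensions of the pieces containing $s$ and $y$. Appending an unused uniform variable ensures $n\ge1$. Vectors carry the sup norm $|\cdot|$, and matrices the induced norm.

**Definition 2.** A *program* uses exact real arithmetic, arbitrary discrete computation, loops, branches on the sign ($-$, $0$ or $+$) of a real, and finitely many primitives. Each primitive is real-analytic on an open domain. It and its first partial derivatives can be evaluated and have *enclosures*.

An enclosure takes a closed box and either fails or certifies that the box lies in the domain and returns an interval containing the range. As boxes shrink to a point of the domain, it eventually succeeds, and the intervals shrink to the value there.

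Interval arithmetic supplies enclosures for the usual primitives, such as $\exp$, $\log$ and $\sin$. Maxima, rounding and sorting are written with branches.

We assume that $\gamma$ and $p$ are programs halting almost everywhere, and that $f$ is a program halting almost everywhere on $\{\gamma>0\}$. We also fix a probability density $r$ that we can sample, is computed by an almost-everywhere halting program, and is positive on $\{\gamma>0\}$. The natural choice is the model's prior followed by $K$. Then $\gamma/r$ is the likelihood at step $t-1$.

## 3 THE WEIGHTING ALGORITHM

**Definition 3.** A trace $s$ is *regular* if $\gamma(s)>0$ and the Jacobian $Df(s)$ computed by automatic differentiation has rank $m$. Let $\mathcal R$ be the set of regular traces, and let $q$ be the density of $f_\#(1_{\mathcal R}\gamma)$.

Appendix A shows that $q$ exists. It also shows that $w^*=p(y)/q(y)$ on $\mathcal R$ and $w^*=0$ elsewhere.

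**Two subroutines.** Section 4 constructs, for each level $j\ge1$:

- $\mathrm{KEEP}_j(s)$, a random bit with mean $\phi_j(s)$. We set $\phi_j=0$ off $\mathcal R$.
- $\mathrm{COIN}_j(y)$, a coin with heads probability $\alpha_j(y)q_j(y)$. Here $\alpha_j>0$ is known and $q_j$ is the density of $f_\#(\phi_j\gamma)$.

Counting flips gives an unbiased estimate of $1/q_j(y)$. Multiplying it by $p(y)\,\mathrm{KEEP}_j(s)$ gives a proper weight wherever $q_j>0$.

**Choosing the level.** The difficulty is that $q_j(y)$ may be zero, or far below $q(y)$. We use a pilot run that is unlikely to succeed when $p(y)/q_j(y)$ is large. We also control the missing mass
$$\tau_j=\int_{\mathcal R}(1-\phi_j(s))\,r(s)\,ds$$
by the following routine.

$\mathrm{CALIBRATE}(k,\delta)$: for $j=k,k+1,\dots$, draw $\lceil 8\delta^{-2}\log(2^{j+1}/\delta)\rceil$ traces from $r$. Return $j$ if at most a fraction $\delta/4$ of them are regular and have $\mathrm{KEEP}_j=0$.

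---

**Algorithm 1: incremental weight**

*Require:* a trace $s$, an integer $a\ge2$, and numbers $\varepsilon,C>0$. Every call uses fresh randomness.

1. Let $y=f(s)$. If $s$ is not regular, return $0$. If $p(y)=0$, return $0$.
2. For $k=1,2,\dots$:
   - Set $\delta_k=\min\{1,\ (\varepsilon/3)^a\,2^{-(a+1)k}/C\}$ and $j=\mathrm{CALIBRATE}(k,\delta_k)$.
   - Flip $\mathrm{COIN}_j(y)$ exactly $\lfloor2^k/(\alpha_j(y)p(y))\rfloor$ times. Exit the loop if at least $a$ heads occur.
3. Flip $\mathrm{COIN}_j(y)$ until $M=\lceil(2a)!/\delta_k^2\rceil$ new heads occur. Let $F$ be the number of these flips.
4. Return $W=\mathrm{KEEP}_j(s)\,p(y)\,\alpha_j(y)\,F/M$.

---

**Theorem 1.** *In the setting of Section 2, fix an integer $a\ge2$ and $\varepsilon,C>0$.*

*(a) Algorithm 1 halts almost surely for $\gamma$-almost every $s$. If $\tilde P_t\ll Q$, its output is a proper weight. Otherwise no proper weight exists.*

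*(b) If $\tilde P_t\ll Q$ and $\gamma\le Cr$, then*
$$\|W-w^*\|_a\le\varepsilon .$$
*In particular, for $a=2$,*
$$\|W\|_2^2\le\|\hat w\|_2^2+\varepsilon^2$$
*for every proper weight $\hat w$ for this proposal, including the SMCP³ weight of every backward kernel.*

Part (a) holds even if $C$ is not a valid bound. Part (b) holds even if $w^*$ has infinite variance, or if $q$ is unbounded on every open set. Since $\|w^*\|_2\ge Z_t/\sqrt C$ by Cauchy–Schwarz, any positive lower bound on $Z_t$ turns the additive error into a relative one.

**Convergence.** Run SMC with $N$ particles, importance sampling at the first step, and multinomial resampling at every later step. Each new weight $w_t^i$ is the previous average weight times the output of Algorithm 1. If all weights vanish, they remain zero.

**Proposition 1.** *Suppose that the hypotheses of Theorem 1(b) hold at every step, and that the initial weights and all ideal weights are bounded. Take $a=\lceil1/\varepsilon\rceil$. For bounded measurable $\psi$ and all sufficiently small $\varepsilon$, as $N\to\infty$,*
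$$\sqrt N\Big(\frac1N\sum_{i=1}^Nw_T^i\,\psi(x_T^i)-\int\psi\,d\tilde P_T\Big)\xrightarrow{D}\mathcal N(0,\sigma_\varepsilon^2).$$
*As $\varepsilon\to0$, $\sigma_\varepsilon^2$ tends to the asymptotic variance of SMC with locally optimal backward kernels.*

Because $w^*=\mathbb E[\hat w\mid y]$, the ideal weights are bounded whenever some backward kernels give bounded SMCP³ weights. That is the hypothesis of the central limit theorem of Lew et al. (2023a).

## 4 AUTOMATING THE DENSITY COIN

A *level* consists of radii $\Delta,\rho>0$, a scale $\Lambda(y)>0$, and a *guide* $\ell(y\to v)$. The guide is any probability density on source traces that can be sampled and evaluated. It need not satisfy $f(v)=y$.

Level $j$ of Algorithm 1 is
$$\Delta=2^{-j},\qquad\rho=4^{-j},\qquad\Lambda=2^j,\qquad\ell=r .$$
The proofs also allow any guide $\ell\ge r/2$, so an untrusted approximate inverse can be mixed in.

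**Certificates.** To run the *path test* for a program at a point $c$ of a box $B$, execute it at $c$ and replay the recorded operations on $B$ with enclosures. The test passes if no enclosure fails and every branch quantity that was nonzero at $c$ has an enclosure excluding zero. Quantities that were exactly zero at $c$ are not tested.

Let $B=\{v:|v-c|\le2\Delta\}$. We call $c$ *certified* if the following checks succeed, in order:

1. $\gamma(c)>0$, both $\gamma$ and $f$ pass the path test on $B$, and the enclosure of $\gamma$ is positive.
2. $Df(c)$ has rank $m$, and $G=Df(c)^{\top}(Df(c)Df(c)^{\top})^{-1}$ satisfies $\|G\|\rho\le\Delta/(4n)$.
3. The enclosures show that $\|I-Df(v)G\|\le1/2$ for all $v\in B$.

**A window function.** Let $t_n:\mathbb R\to[0,1]$ equal $1$ for $|z|\le1-\frac1{2n}$, vanish for $|z|\ge1-\frac1{4n}$, and be linear in between. For $z\in\mathbb R^d$ with $d\le n$, put
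$$\kappa(z)=\prod_{i=1}^d\frac{t_n(z_i)}{1-3/(8n)} .$$
Then $\kappa$ is continuous, $0\le\kappa\le2$, and $2^{-d}\kappa$ is a probability density. We write $z\sim\kappa$ for a draw from it.

For certified $c$, with $y=f(s)$ and $v=s+Gb$, define
$$A=\frac{\gamma(s)}{\Lambda(y)\,\ell(y\to v)\,|\det(Df(s)G)|}\in(0,\infty].$$

---

**Algorithm 2: the two subroutines**

$\mathrm{COIN}(y)$:

1. Draw $v\sim\ell(y\to\cdot)$, then draw $c$ uniformly from $\{|c-v|\le\Delta\}$.
2. Return tails unless $c$ is certified, $f(c)$ lies in the piece of $y$, and $|f(v)-y|\le2\rho$.
3. Let $b$ be the unique solution of $f(v-Gb)=y$ with $|b|\le4\rho$, and let $s=v-Gb$.
4. Return heads with probability $\frac14\,\kappa(b/\rho)\,\kappa((c-s)/\Delta)\min(1,A)$.

$\mathrm{KEEP}(s)$:

1. Set $c=s+\Delta z$ with $z\sim\kappa$ in $\mathbb R^n$. Return $0$ if $c$ is not certified.
2. Set $b=\rho z'$ with $z'\sim\kappa$ in $\mathbb R^m$. Return $1$ with probability $\min(1,1/A)$, and $0$ otherwise.

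---

COIN never computes $b$ exactly. It draws a uniform variable and refines bounds on $b$ until the comparison with the probability in step 4 is decided.

**Theorem 2.** *(a) At any level, $\mathrm{COIN}(y)$ halts almost surely. Let $\phi$ be the mean of KEEP on $\mathcal R$ and zero elsewhere, and let $q_\phi$ be the density of $f_\#(\phi\gamma)$. For almost every $y$,*
$$\Pr(\mathrm{heads})=\alpha(y)\,q_\phi(y),\qquad\alpha(y)=\frac{(2\rho)^m}{4\Lambda(y)} .$$

*(b) For almost every regular $s$, we have $\phi_j(s)=1$ for all large $j$. Consequently $\tau_j\to0$, and $q_j\to q$ almost everywhere.*

## 5 EXAMPLES

### 5.1 Uniformly Smooth Proposals

With global derivative bounds, one level suffices and enclosures are unnecessary.

Let $f:\mathbb R^n\to\mathbb R^m$, with $1\le m\le n$, have an $H$-Lipschitz Jacobian of full rank, with $\|G\|\le1/\sigma$ everywhere. Let $\log\gamma$ be $\lambda$-Lipschitz. Assume these constants are known, and set
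$$\Delta=\min\Big\{\frac{\sigma}{4mH},\frac1\lambda\Big\},\qquad\rho=\frac{\sigma\Delta}{4n}.$$

**Proposition 2.** *Suppose coverage holds and a known function $D$ satisfies*
$$\gamma(v)\le(2\rho)^mD(y)\,\ell(y\to v)\quad\text{whenever }|f(v)-y|\le\big(1+\tfrac1{2m}\big)\rho .$$
*Then for every integer $M\ge1$ one can compute a proper weight with*
$$\mathbb E[W\mid s]=w^*,\qquad\operatorname{Var}(W\mid s)\le(w^*)^2/M,$$
*using $16MD(y)/q(y)$ flips in expectation. Each flip uses one draw from the guide and $O(\log 2n)$ expected evaluations of $f$, $Df$ and the densities.*

If $\gamma\le Cr$, the guide $\ell=r$ allows $D=C\,(2n/(\sigma\Delta))^m$. For fixed $m$ and $q(y)$, the cost of relative variance $1/M$ is then linear in $M$ and polynomial in $n$, $H$, $\lambda$ and $1/\sigma$. A guide concentrated near $\{f=y\}$ permits a smaller $D$.

### 5.2 Three Obstructions

The next result shows that Theorem 1(b) needs $\varepsilon>0$, needs some information such as $C$, and is unlikely to admit an efficient general algorithm.

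**Proposition 3.**

*(a) There is an instance with $\gamma=r$ and $w^*\le2$ for which no almost-surely halting randomized program returns $W\ge0$ with $\mathbb E[W\mid s]=w^*$ almost everywhere.*

*(b) No probabilistic Turing machine achieves $\|W-w^*\|_2\le1/10$ on all discrete instances if it is given only the programs, without a bound $C$.*

*(c) No such machine achieves this accuracy in expected polynomial time on all discrete polynomial-time instances with $C=1$, unless the decisional Diffie–Hellman assumption fails in every efficient prime-order group family.*

## 6 RELATED WORK AND DISCUSSION

**SMC and estimated densities.** The optimal backward kernel is due to Del Moral et al. (2006). Green et al. (2020) approximate it with fitted Gaussian models. The closest general frameworks are SMCP³, recursive auxiliary-variable inference (Lew et al., 2022), and stochastic probabilities (Lew et al., 2023b). They obtain exact weights from user-supplied inverses or inference strategies, whose quality determines the variance. Theorem 1 needs neither and guarantees the error in advance.

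**Probabilistic programming.** Radul and Alexeev (2021) compute base-measure corrections for invertible maps. Huot et al. (2023) prove that program outputs have densities on unions of manifolds. Saad (2026) gives a Bayes rule for conditioning on program outputs, which provides the conditional density up to normalization. The reciprocal of that normalizer is what an SMC weight requires.

Symbolic methods compute output distributions for restricted languages (Bhat et al., 2017; Dahlqvist et al., 2026). For arbitrary computable distributions, conditioning is not computable (Ackerman et al., 2019). Our path analysis follows ideas of Mak et al. (2021) and Huot et al. (2023), and Beutner et al. (2022) also execute probabilistic programs on intervals.

**Borrowed techniques.**

- Projection onto level sets appears in constrained MCMC (Graham and Storkey, 2017; Zappa et al., 2018).
- The contraction certificate follows Krawczyk (1969).
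- Recovering a density from forward and reverse acceptance probabilities follows Chib and Jeliazkov (2001).
- Deciding a coin by converging bounds is the series method (Devroye, 1986).
- Estimating a reciprocal by counting trials is inverse sampling (Haldane, 1945). Zeltner et al. (2020) combine it with Newton solves in rendering.

To our knowledge, the new parts are the resulting coin for general programs, and the stopping rule that gives exactness and a uniform error bound together.

**Discussion.** The abstract SMCP³ identity holds for arbitrary measurable bijections. Our result concerns the programs of Definition 2, in exact arithmetic. Algorithm 1 has no general bound on its expected running time, and we have not implemented it. A good hand-written $L$ can be far cheaper. Within this language, however, it is needed neither for correctness nor, given a likelihood bound, for low variance.

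# Appendix

Appendix A gives two preliminary lemmas. Appendices B and C prove Theorem 1 and Proposition 1 using Theorem 2, which is proved independently in Appendix D. Appendix E treats the examples.

## A Measure-Theoretic Preliminaries

A program has countably many finite execution prefixes. Along each, every branch quantity is an analytic function on the open set where the preceding operations are defined. Call a point *generic* if every such function that vanishes there also vanishes on a neighborhood of it. We require this simultaneously for $f$, $\gamma$ and $r$.

**Lemma 1.** *Almost every point is generic. If a program halts at a generic point $c$, then:*

*(a) It follows one path near $c$, is analytic there, and automatic differentiation gives its derivative.*

*(b) If the path test at $c$ passes on $B$, the program follows that path throughout $B$.*

*(c) On all boxes inside a small enough neighborhood of $c$, the path test passes at every point. As the neighborhood shrinks, the enclosures of the output and its derivative converge to their values at $c$.*

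*Proof.* An analytic function on a connected open set either vanishes identically or has a null zero set. There are countably many functions and connected components, so almost every point is generic.

For (a), induct along the path. A nonzero branch quantity keeps its sign nearby by continuity. A zero one remains zero nearby by genericity.

For (b), the enclosures show that all recorded operations are defined on $B$, and that nonzero branch quantities keep their signs. A branch quantity that is zero at $c$ vanishes near $c$. By the identity theorem it vanishes on the component of its domain containing $c$, and this component contains $B$.

For (c), use (a) and apply convergence of enclosures to each of the finitely many operations and to the chain rule. ∎

**Lemma 2.** *The density $q$ exists. Coverage holds if and only if $p=0$ almost everywhere on $\{q=0\}$. In that case, $w^*=1_{\mathcal R}(s)\,p(y)/q(y)$ for $\gamma$-almost every $s$.*

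*Proof.* Near a generic regular point, $f$ is a submersion, so preimages of null sets are null. A countable cover shows that $f_\#(1_{\mathcal R}\gamma)$ has a density.

A generic nonregular point with $\gamma>0$ is a critical point of a locally smooth map. By Sard's theorem and a countable cover, $f_\#(1_{\mathcal R^c}\gamma)$ is carried by a null set.

These two measures form the Lebesgue decomposition of $Q$. Since $\tilde P_t$ has density $p$, both claims follow. ∎

## B Proof of Theorem 1

Let $h_j(y)$ be the heads probability of $\mathrm{COIN}_j(y)$. By Theorem 2(a), we may use the version $q_j=h_j/\alpha_j$.

**Calibration.** By Theorem 2(b), $\tau_j\le\delta/8$ for all large $j$. At each such level, Markov's inequality gives stopping probability at least $1/2$. So CALIBRATE halts almost surely.

If $\tau_j>\delta/2$, Hoeffding's inequality bounds the probability of stopping at $j$ by $\delta2^{-j-1}$. Thus the level $J_k\ge k$ returned in round $k$ satisfies
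$$\mathbb E\,\tau_{J_k}\le\frac{\delta_k}2+\sum_{j\ge1}\delta_k2^{-j-1}=\delta_k.\tag{3}$$
The law of $J_k$ does not depend on $s$.

**Termination.** For $\gamma$-almost every regular $s$, we have $0<q(y)<\infty$ and $q_j(y)\to q(y)$. Suppose $p(y)>0$.

In round $k$ at level $j$, the number of pilot heads is binomial with mean at least $2^kq_j(y)/p(y)-1$. This tends to infinity with $k$, uniformly over $j\ge k$. By Chebyshev's inequality, the conditional probability of exiting tends to one. So the loop ends almost surely.

It can end only at a level with $h_j(y)>0$. Hence step 3 also ends almost surely.

**Properness.** Let $\pi_{kj}(y)$ be the probability of exiting in round $k$ at level $j$. It depends on $s$ only through $y$. All sums and integrals below are restricted to $p(y)q_j(y)>0$.

For almost every $y$ with $p(y)q(y)>0$, termination gives $\sum_{k,j}\pi_{kj}(y)=1$. Given $(s,k,j)$, write
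$$W=\frac{p(y)}{q_j(y)}\,\chi R,\qquad\chi=\mathrm{KEEP}_j(s),\qquad R=\frac{h_j(y)F}{M}.$$
The variables $\chi$ and $R$ are independent, with means $\phi_j(s)$ and $1$. Therefore
$$\begin{aligned}\int\mathbb E[W\mid s]\,\psi(f(s))\,\gamma(s)\,ds&=\sum_{k,j}\int\Big(\frac{\psi\,\pi_{kj}\,p}{q_j}\Big)(f(s))\,\phi_j(s)\,\gamma(s)\,ds\\&=\sum_{k,j}\int\psi\,\pi_{kj}\,p\,dy=\int_{\{q>0\}}\psi\,p\,dy .\end{aligned}$$
Under coverage, Lemma 2 makes the last integral $\int\psi p\,dy$. The necessity of coverage was noted after Definition 1. This proves (a).

**Error of the flip count.** The count $F$ is a sum of $M$ independent geometric variables with success probability $h=h_j(y)$. Hence $\mathbb E(R-1)^2\le1/M$.

One such variable $X$ satisfies
$$\mathbb EX^i\le\mathbb E[X(X+1)\cdots(X+i-1)]=i!/h^i .$$
Jensen's inequality gives $\mathbb ER^i\le i!$. By Cauchy–Schwarz,
$$\mathbb E|R-1|^a\le\Big(\mathbb E(R-1)^2\;\mathbb E|R-1|^{2a-2}\Big)^{1/2}\le\Big(\frac{1+(2a-2)!}{M}\Big)^{1/2}\le\delta_k .$$

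**Error of the weight.** Put $d_j=1-q_j/q\in[0,1]$. Then
$$W-w^*=\frac{p(y)}{q_j(y)}\big[\chi(R-1)-(1-\chi)+d_j(y)\big],$$
and so
$$\mathbb E\big[|W-w^*|^a\mid s,k,j\big]\le3^{a-1}\Big(\frac{p(y)}{q_j(y)}\Big)^a\big[\delta_k+1-\phi_j(s)+d_j(y)\big].\tag{4}$$

By a union bound, a binomial variable with mean $\mu$ is at least $a$ with probability at most $\mu^a$. Applied to the pilot run, this gives
$$\pi_{kj}(y)\le\Pr(J_k=j)\Big(\frac{2^kq_j(y)}{p(y)}\Big)^a.\tag{5}$$
In the product of (4) and (5), the unbounded ratio $p/q_j$ cancels.

Now use $\gamma\le Cr$. It gives $\int\gamma\le C$ and
$$\int_{\mathcal R}d_j(f(s))\,\gamma(s)\,ds=\int(q-q_j)\,dy=\int_{\mathcal R}(1-\phi_j)\,\gamma\,ds\le C\tau_j .$$
When step 1 returns zero, $w^*$ is also zero. Summing over $k$ and $j$ and applying (3),
$$\|W-w^*\|_a^a\le\sum_{k\ge1}3^{a-1}2^{ak}\,C\,(\delta_k+2\,\mathbb E\tau_{J_k})\le\sum_{k\ge1}3^a2^{ak}C\delta_k\le\varepsilon^a .$$
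The comparison with $\hat w$ follows by applying (2) to both weights. ∎

## C Proof of Proposition 1

We use the standard decomposition of Chopin (2004) and Douc and Moulines (2008). Treat initialization as a step from a one-point space with $Z_0=1$. Let $\eta_t(g)=N^{-1}\sum_iw_t^ig(x_t^i)$, with $\eta_0=\tilde P_0$.

Given the past, the variables $\xi^i=W_t^ig(x_t^i)$ are independent and identically distributed. When $\eta_{t-1}(1)>0$, for any test function $U$,
$$\mathbb E[U(\xi^i)\mid\text{past}]=\frac{\eta_{t-1}(\bar U)}{\eta_{t-1}(1)},\qquad\bar U(x)=\mathbb E[U(W_tg(x_t))\mid x_{t-1}=x].\tag{6}$$
Properness and induction give $\mathbb E\eta_t(g)=\tilde P_t(g)$ for every integrable $g$.

**Law of large numbers.** We claim that $\eta_t(g)\to\tilde P_t(g)$ in probability for every integrable $g$. Induct on $t$, and split $\xi^i$ according to whether $|\xi^i|\le c$.

The bounded part converges by conditional Chebyshev, (6), and the induction hypothesis. The contribution of the remainder to $\eta_t(g)$ has expected absolute value at most $\|\xi1_{|\xi|>c}\|_1$. This bound is independent of $N$ and vanishes as $c\to\infty$.

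**Normal limit.** Set $g_T=\psi$ and, recursively,
$$\xi_t=W_tg_t(x_t),\qquad g_{t-1}(x)=\mathbb E[\xi_t\mid x_{t-1}=x].$$
The estimation error is the sum of the terms $\eta_t(g_t)-\eta_{t-1}(g_{t-1})$. Each term is $\eta_{t-1}(1)$ times an average of conditionally independent, identically distributed, centered variables.

Suppose $\|\xi_t\|_2<\infty$ for every $t$. Apply (6) and the law of large numbers to $\xi_t$, $\xi_t^2$ and $\xi_t^21_{|\xi_t|>c}$. This gives convergence of the conditional variance and, letting $c\to\infty$, the conditional Lindeberg condition.

Thus the conditional characteristic function of $\sqrt N$ times term $t$ converges in probability to that of a centered normal with variance $Z_{t-1}\|\xi_t\|_2^2-\tilde P_T(\psi)^2$. These limits are deterministic. Successive conditioning gives a normal limit for the sum, with
$$\sigma_\varepsilon^2=\sum_{t=1}^T\big(Z_{t-1}\|\xi_t\|_2^2-\tilde P_T(\psi)^2\big).\tag{7}$$

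**Convergence of the variance.** Define $g_t^*$ and $\xi_t^*$ in the same way using the ideal weights. They are bounded. Since $a\to\infty$ as $\varepsilon\to0$, Theorem 1 gives $\|W_t-w_t^*\|_k\to0$ for every fixed $k\ge1$.

Suppose $g_t\to g_t^*$ in every $L^k(\tilde P_t)$, which is trivially true for $t=T$. By Cauchy–Schwarz and properness,
$$\|W_t(g_t-g_t^*)\|_k^k\le\|W_t\|_{2k-1}^{k-1/2}\Big(\int|g_t-g_t^*|^{2k}\,d\tilde P_t\Big)^{1/2}\to0 .$$
Also $\|(W_t-w_t^*)g_t^*\|_k\to0$. Hence $\|\xi_t-\xi_t^*\|_k\to0$, and Jensen's inequality gives $g_{t-1}\to g_{t-1}^*$ in every $L^k(\tilde P_{t-1})$.

By backward induction, (7) is finite for small $\varepsilon$ and converges to its value for the ideal weights. ∎

## D Proof of Theorem 2

In both subroutines, $c$ has a density. So almost surely it is generic and the certificate checks halt. Fix a generic certified $c$. By Lemma 1(b), $f$ and $\gamma$ agree on $B$ with analytic functions, and the certified bounds hold.

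**Projection.** Let $y$ lie in the piece of $f(c)$, and let $|v-c|\le\Delta$. On the cube $|b|\le4\rho$, define
$$\Psi(b)=b+f(v-Gb)-y .$$
Here $|Gb|\le\Delta$, so $v-Gb\in B$. The derivative of $\Psi$ is $I-Df\,G$, so $\Psi$ is $\frac12$-Lipschitz.

If $|\Psi(0)|=|f(v)-y|\le2\rho$, then $\Psi$ maps the cube into itself. It has a unique fixed point $b$, and
$$|\Psi^i(0)-b|\le2^{2-i}\rho.\tag{8}$$
Conversely, a fixed point with $|b|\le\rho$ forces $|\Psi(0)|\le3\rho/2$, so the distance test in step 2 passes.

**Termination.** Every eigenvalue of $Df\,G$ is within $1/2$ of $1$. Hence $|\det(Df\,G)|\ge2^{-m}$ on $B$. Also $\ell(y\to v)>0$ almost surely.

For fixed $y,v,c$, the probability in step 4 is therefore a continuous function of $b$. Evaluating it with enclosures on the boxes given by (8) produces intervals that shrink to its value. These decide the comparison with an independent uniform variable in finite time, almost surely.

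**Change of variables.** Consider
$$\Phi(s,b)=(f(s),\,s+Gb)\quad\text{on}\quad\Omega=\big\{|s-c|<(1-\tfrac1{4n})\Delta,\ |b|<\rho\big\}.$$
If $(y,v)=\Phi(s,b)$, then $|v-c|<\Delta$ and $b$ is a fixed point of $\Psi$. So COIN reaches step 3 and its solution is exactly $(s,b)$. In particular, $\Phi$ is injective.

The factors $\kappa$ allow heads only when $(y,v)\in\Phi(\Omega)$. The absolute Jacobian determinant of $\Phi$ is
$$\left|\det\begin{pmatrix}Df(s)&0\\I&G\end{pmatrix}\right|=|\det(Df(s)G)| .$$
By the definition of $A$,
$$\ell(y\to v)\,|\det(Df(s)G)|\,\min(1,A)=\frac{\gamma(s)}{\Lambda(y)}\min(1,1/A).$$

Let $h(y)$ be the heads probability, and let $\psi\ge0$. By Tonelli's theorem we may integrate over $c$ last, across all source pieces, and change variables for each $c$:
$$\int\psi h\,dy=\int_{c\text{ certified}}\iint_\Omega\frac{\psi(f(s))\,\gamma(s)}{4\Lambda(f(s))}\,\frac{\kappa((c-s)/\Delta)}{(2\Delta)^n}\,\kappa(b/\rho)\min(1,1/A)\,ds\,db\,dc .$$
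Every generic $s$ that contributes is regular. For regular $s$, the definition of KEEP gives
$$\phi(s)=\int_{c\text{ certified}}\int\frac{\kappa((c-s)/\Delta)}{(2\Delta)^n}\,\frac{\kappa(b/\rho)}{(2\rho)^m}\min(1,1/A)\,db\,dc .$$
Therefore
$$\int\psi h\,dy=\int(\psi\alpha)(f(s))\,\phi(s)\,\gamma(s)\,ds=\int\psi\,\alpha\,q_\phi\,dy .$$
This proves (a). The case $m=0$ is included, with $b$ empty and the empty determinant equal to one.

**Exhaustion.** Let $s$ be generic and regular. As $j\to\infty$, the boxes examined by $\mathrm{KEEP}_j(s)$ shrink to $s$, uniformly in $c$. The matrices $G$ converge to a right inverse of $Df(s)$, and $\rho/\Delta\to0$. By Lemma 1(c), every possible $c$ is certified for large $j$.

By continuity of $r$ at $s$, we also have $\ell(y\to v)\ge r(v)/2\ge r(s)/4$ for large $j$. Then
$$A\le2^{m+2-j}\,\gamma(s)/r(s),$$
which is eventually at most one. Hence $\phi_j(s)=1$ for all large $j$, and dominated convergence gives $\tau_j\to0$.

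Finally, the sets $E_j=\{s:\phi_i(s)=1\text{ for all }i\ge j\}$ increase to $\mathcal R$ up to a null set. The densities of $f_\#(1_{E_j}\gamma)$ therefore increase to $q$ almost everywhere. Since $q_j$ lies between this density and $q$, we get $q_j\to q$. ∎

## E Proofs for the Examples

### E.1 Proof of Proposition 2

For every $c$ and $v\in B$,
$$\|I-Df(v)G\|\le\frac{2H\Delta}{\sigma}\le\frac1{2m},\qquad\|G\|\rho\le\frac{\Delta}{4n}.$$
The projection and change of variables in Appendix D need only these bounds and a $C^1$ map. So we may declare every $c$ certified.

For $(s,b)\in\Omega$ and $v=s+Gb$, the same bounds give
$$|f(v)-f(s)|\le\big(1+\tfrac1{2m}\big)\rho,\qquad|\det(Df(s)G)|\ge\big(1-\tfrac1{2m}\big)^m\ge\tfrac12 .$$
Also $\gamma(s)\le e^{1/4}\gamma(v)\le2\gamma(v)$. Taking $\Lambda(y)=4(2\rho)^mD(y)$ therefore ensures $A\le1$. Thus $\phi=1$ and $\alpha=1/(16D)$.

Flip until $M$ heads occur, and return $W=p\alpha F/M$. The stated mean, variance and flip count are those of a negative binomial variable with success probability $\alpha q$.

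It remains to bound the cost of one flip. Fix $y,v,c$ and regard each factor in step 4 as a function of $b$. Their Lipschitz constants are at most:

- $8nm/\rho$ for $\kappa(b/\rho)$;
- $8n^2\|G\|/\Delta\le2n/\rho$ for $\kappa((c-s)/\Delta)$;
- $\lambda\|G\|+2mH\|G\|^2\le2/\rho$ for $\log A$, and hence for $\min(1,A)$.

So the acceptance probability is $12n^2/\rho$-Lipschitz. By (8), it is known to within $48n^22^{-i}$ after $i$ iterations. The comparison is then undecided with probability at most $\min(1,96n^22^{-i})$. Summing over $i$ gives $O(\log2n)$. ∎

### E.2 Proof of Proposition 3

**(a)** Computably enumerate the rationals in $(0,1)$ as $e_1,e_2,\dots$. For $j\ge0$, let
$$\gamma(j,v)=2^{-j-1}1_{(0,1)}(v).$$
Set $f(0,v)=v$ and $f(j,v)=e_j+4^{-j}v$ for $j\ge1$. Take $p=1_{(0,1)}$.

Almost everywhere on $(0,1)$ we have $1/2\le q<\infty$. Moreover $q\ge2^{j-1}$ on $(e_j,e_j+4^{-j})$. So $w^*\le2$. On piece $0$, $w^*$ is positive almost everywhere but has essential infimum zero on every interval.

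Suppose a randomized program $W\ge0$ has conditional mean $w^*$. For each $i$, apply Lemma 1(a) to it as a function of $s$ and its first $i$ uniform draws, treating a request for more draws as nontermination. By Fubini's theorem, for almost every $s$ and almost every random tape, the output is continuous at $s$.

Choose such an $s$ in piece $0$ with $\mathbb E[W\mid s]>0$. Choose $s_i\to s$ at which the program halts almost surely and $\mathbb E[W\mid s_i]=w^*(s_i)\to0$. Fatou's lemma gives $\mathbb E[W\mid s]=0$, a contradiction.

**(b)** Take $s\in\mathbb N$ and a one-point output space with $p=1$. Given a Turing machine, let $\gamma(0)=1$. For $j\ge1$, let $\gamma(j)=1$ if the machine halts exactly at step $j$, and $0$ otherwise.

Then $w^*=1/2$ if the machine halts, and $w^*=1$ if it does not. By Chebyshev's inequality, comparing $W$ at $s=0$ with $3/4$ decides halting with error probability at most $0.16$. Enumerating finite coin sequences until one answer has mass above $1/2$ would then decide halting deterministically.

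**(c)** We use the lossy-function idea of Peikert and Waters (2008). Let $g$ generate a group of prime order $\nu\ge3$, and let $(g^{e_1},g^{e_2},g^{e_3})$ be given. Draw a fair bit and uniform $i,j\in\mathbb Z_\nu$. Output
$$(g^i,g^j)\ \text{ on bit }0,\qquad(g^{\,i+e_2j},\,g^{\,e_1i+e_3j})\ \text{ on bit }1 .$$
This is computable in polynomial time from the given group elements. Let $p$ be uniform on pairs, and take $r=\gamma$.

If $e_3\ne e_1e_2$, the second map is bijective and $w^*=1$. If $e_3=e_1e_2$, it is $\nu$-to-one, and $w^*=2/(\nu+1)\le1/2$ on bit $1$.

Conditional on bit $1$, the mean squared error of $W$ is at most $0.02$. Comparing $W$ with $3/4$ therefore distinguishes the two cases with error probability at most $0.32$. Stopping at a large constant multiple of the expected running time preserves a constant advantage. ∎
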